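# Symmetric Solutions of Generalized Quasivariational Inclusion Problems with Acyclic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized quasivariational inclusion problems which satisfy the rational acyclicity hypotheses of Tuan and Sach and are invariant under a linear action of a compact Lie group. Each such problem has a solution in an explicit subspace, obtained from the vectors fixed by a maximal torus by repeatedly intersecting with mirrors of reflections. When finitely many extra real variables with trivial action are allowed, we prove three converse results. We give a necessary and sufficient condition for all such problems to have an invariant solution. For problems without a state variable, we describe all possible solution sets. In finite dimensions, we determine the largest subgroup, up to conjugacy, which always fixes a solution. For contractible values we obtain a necessary and sufficient condition in finite dimensions, when the group acts only on the decision variable and no nontrivial irreducible constituent has multiplicity one.

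## 1. Introduction

Throughout, $X,Y,Z$ are real locally convex Hausdorff spaces, and $K\subset X$, $E\subset Z$ are nonempty convex sets. Given maps $A:K\to2^K$, $B:E\times K\to2^E$ and $C,F:E\times K\times K\to2^Y$ with nonempty values, Tuan and Sach [16] studied two problems for a state $z_0\in E$ and a decision $x_0\in K$.

Problem $(P_1)$: Find $(z_0,x_0)\in B(z_0,x_0)\times A(x_0)$ with
$$F(z_0,x_0,x)\subset C(z_0,x_0,x_0)\quad\text{for every }x\in A(x_0).$$

Problem $(P_2)$: Find $(z_0,x_0)\in B(z_0,x_0)\times A(x_0)$ with
$$F(z_0,x_0,x_0)\subset C(z_0,x_0,x)\quad\text{for every }x\in A(x_0).$$

Their main result [16, Theorem 3.1] shows that existence does not require convex data. Besides compactness and semicontinuity, it is enough that the values of $B$ and the solution sets of the subproblems with frozen parameters be acyclic over the rationals. This approach goes back to Eilenberg and Montgomery [8], Debreu [7], and Chan and Pang [5]; see [3] for a recent version for games.

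Convexity gives more than existence. If a convex problem is invariant under a compact group, averaging leads to an invariant solution. Nash's theorem on symmetric equilibria [10] and the results on invariant minimizers in [15] belong to this convex setting, while [12, 17] treat the question for smooth problems. Acyclic sets cannot be averaged, and the existence theorems above say nothing about symmetry. We ask how much symmetry survives when convexity is replaced by acyclicity.

The answer depends on the representation, and not only on the group. To a representation of a compact Lie group $G$ we attach a subspace called its *core*, and we call $G$ *reflective* if the core consists of $G$-fixed vectors. Under the hypotheses of [16, Theorem 3.1] we prove the following.

- Every invariant problem has a solution in the core of $Z\times X$. It has a $G$-fixed solution if $G$ is reflective on $Z$ and on $X$ (Theorem 3.1).
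- If there is no state variable, the solution sets are exactly the compact invariant sets which meet the core (Theorem 4.1).
- Reflectivity on $Z$ and on $X$ is also necessary for all invariant problems to have $G$-fixed solutions (Theorem 4.2).
- If $Z$ and $X$ are finite-dimensional, there is an explicit subgroup $G_*$ such that a closed subgroup fixes a solution of every invariant problem if and only if it is conjugate to a subgroup of $G_*$ (Theorem 4.3).

In the last three statements, problems may contain finitely many auxiliary real variables on which $G$ acts trivially. Seven suffice for Theorems 4.1 and 4.2.

Section 5 treats contractible values, variational inequalities and games. For example, let $n\ge2$ decisions in $\mathbb R^d$ be permuted by the symmetric group, with auxiliary variables again allowed. For $d=1$ a symmetric solution always exists. For $d\ge2$ all symmetry can be lost, and with contractible values a symmetric solution is guaranteed exactly when $n$ is a prime power.

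Two facts behind the existence theorem are known in transformation group theory. Tori preserve acyclicity on passing to fixed sets, by Borel's localization theorem [9]. The corresponding fact for reflection groups acting on complexes is due to Davis [6]. Our main point is that these two mechanisms, suitably iterated, are the only ones which force symmetry under rational acyclicity. To show this we attach free orbits of cells, in the manner of Oliver [11], with the additional requirement that the resulting complex lie in a prescribed representation. We also use a cohomological principle of Baird [1]. We know of no earlier form of the converse theorems.

## 2. Preliminaries

Cohomology is Čech cohomology, with rational coefficients unless another field is named. A compact space is *acyclic* if it has the cohomology of a point; in particular, it is nonempty. By duality this agrees with the homological definition in [16]. Retracts and finite products of acyclic compact spaces are acyclic. If two compact subsets of a Hausdorff space are acyclic, then by the Mayer–Vietoris sequence their union is acyclic if and only if their intersection is.

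A set-valued map is *acyclic* if it is upper semicontinuous (usc) and has compact acyclic values. It is *compact* if its image lies in a compact subset of its target. Put
$$T_1(z,\xi)=\{x\in A(\xi):F(z,\xi,\xi')\subset C(z,\xi,x)\ \ \forall\xi'\in A(\xi)\},$$
$$T_2(z,\xi)=\{x\in A(\xi):F(z,\xi,x)\subset C(z,\xi,\xi')\ \ \forall\xi'\in A(\xi)\}.$$
We fix $i\in\{1,2\}$ and write $T=T_i$. The word *problem* means Problem $(P_i)$. Its solutions are the fixed points of $B\times T$.

A problem is *admissible* if it satisfies the hypotheses of [16, Theorem 3.1]:

- $A$ is compact and continuous with closed values, and $B$ is compact and acyclic;
- $F$ is lower semicontinuous, and $C$ has closed graph;
- every set $T(z,\xi)$ is nonempty and acyclic.

The proof of that theorem shows that $T$ and $B\times T$ are then compact acyclic maps.

Let $G$ be a compact Lie group, possibly finite. A *representation* is a locally convex Hausdorff space with a jointly continuous linear action of $G$. We write $M^H$ for the set of points of $M$ fixed by a subgroup $H$, and $G_x$ for the stabilizer of $x$. A problem is *invariant* if $X,Y,Z$ are representations, $E$ and $K$ are invariant, and $A,B,C,F$ are equivariant; for instance, $F(gz,g\xi,gx)=gF(z,\xi,x)$. In this case $T$ is equivariant too.

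We need three known theorems.

**Theorem 2.1.** (i) [13] *A compact acyclic map of a nonempty convex subset of a locally convex Hausdorff space into itself has a fixed point.*

(ii) [8] *For a finite-dimensional compact convex set, the same is true with acyclicity over any fixed field.*

**Theorem 2.2** (Vietoris–Begle; see [14]). *A closed continuous surjection between paracompact Hausdorff spaces with compact acyclic fibres induces an isomorphism in cohomology.*

For a torus $\mathbb T$, let $\check H_{\mathbb T}^*$ denote Borel equivariant cohomology, and let $R$ be the polynomial ring $\check H^*_{\mathbb T}(\mathrm{point})$. By Theorem 2.2, applied to Borel constructions, an equivariant surjection of compact $\mathbb T$-spaces with acyclic fibres induces an isomorphism in $\check H^*_{\mathbb T}$.

**Theorem 2.3.** (i) [9, Chapters III and IV] *For a compact $\mathbb T$-space $M$, the restriction $\check H^*_{\mathbb T}(M)\to R\otimes\check H^*(M^{\mathbb T})$ becomes an isomorphism after the nonzero elements of $R$ are inverted.*

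(ii) [9, Chapter III] *The quotient of a compact Lie group by the normalizer of a maximal torus is acyclic.*

(iii) (Smith; see [4, Chapter III]) *If a finite $p$-group acts on a compact space which is acyclic over $\mathbb F_p$, then its fixed set is acyclic over $\mathbb F_p$.*

In (ii) the group need not be connected, since the quotient is the space of maximal tori of its identity component.

We now define the core. Let $V$ be a representation of $G$. Choose a maximal torus $\mathbb T$, let $N$ be its normalizer, and let $W=N/\mathbb T$, a finite group. If $G$ is finite, then $W=G$. Call $w\in W$ a *reflection of* a $W$-invariant subspace $U\subset V^{\mathbb T}$ if $\dim(w-1)U=1$. Set
$$V_0=V^{\mathbb T},\qquad V_{j+1}=\{v\in V_j: wv=v\text{ for every reflection }w\in W\text{ of }V_j\}.\tag{2.1}$$
These subspaces are closed and $W$-invariant, and they contain $V^N$. Whenever $V_{j+1}\ne V_j$, the kernel of the action of $W$ becomes larger. So the sequence is eventually constant.

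Its last term $V_*$ is the *core* of $G$ in $V$. We say that $G$ is *reflective on* $V$ if $V_*=V^G$. A different torus replaces $V_*$ by a translate $gV_*$, so reflectivity does not depend on this choice. The same definitions apply to a closed subgroup of $G$, using its own maximal torus and normalizer.

## 3. Existence Theorems

We first consider reflections. For complexes the next lemma follows from [6, Section 10]. Here is a direct proof for compact sets.

**Lemma 3.1.** *Let $U$ be a representation of a finite group $W$, and let $U'$ be the subspace fixed by all reflections in $W$. If $M\subset U$ is compact, $W$-invariant and acyclic, then $M\cap U'$ is acyclic.*

*Proof.* Choose a $W$-invariant inner product on $U$; it need not be continuous. Each reflection has the form
$$sx=x-\alpha(x)a,\qquad \alpha(x)=2\langle x,a\rangle/\langle a,a\rangle,$$
and $\alpha$ is continuous because $s$ is. Select reflections $s_1,\dots,s_r$ whose functionals $\alpha_1,\dots,\alpha_r$ form a basis of the span of all these functionals. Then $U'=\bigcap_j\ker\alpha_j$.

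For $\varepsilon\in\{+,-,0,*\}^r$, let $M_\varepsilon$ consist of the points of $M$ at which $\alpha_j$ is respectively nonnegative, nonpositive, zero or unrestricted. We prove that $M_\varepsilon$ is acyclic by induction on the number of zeros in $\varepsilon$.

Suppose there are no zeros. After changing signs, we may write the conditions as $\alpha_j\ge0$ for $j\in J$. By linear independence there is $p\in U$ with $\alpha_j(p)>0$ for all $j\in J$. Define a continuous map $\phi_j:M\to M$ by $\phi_j(x)=x$ if $\alpha_j(x)\ge0$, and $\phi_j(x)=s_jx$ otherwise.

Each $\phi_j$ keeps a point in its $W$-orbit, and strictly increases $\langle\cdot,p\rangle$ whenever it moves the point. Let $\phi$ be the composition of the $\phi_j$, $j\in J$. Then $\phi$ fixes $M_\varepsilon$ pointwise and strictly increases $\langle\cdot,p\rangle$ elsewhere. Orbits have at most $|W|$ points, so $\phi^{|W|}$ retracts $M$ onto $M_\varepsilon$. Hence $M_\varepsilon$ is acyclic.

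If $\varepsilon_j=0$, replace this entry in turn by $+$, $-$ and $*$. The three resulting sets are acyclic by induction. The third is the union of the first two, whose intersection is $M_\varepsilon$. Thus $M_\varepsilon$ is acyclic. The choice $\varepsilon=(0,\dots,0)$ gives the lemma. ∎

**Lemma 3.2.** *If $M$ is a compact invariant acyclic subset of a representation $V$ of $G$, then $M\cap V_*$ is acyclic.*

*Proof.* Since $M$ is acyclic, $\check H^*_{\mathbb T}(M)=R$. By Theorem 2.3(i), $\check H^*(M^{\mathbb T})$ has total dimension one. So $M\cap V_0$ is acyclic. Now apply Lemma 3.1 successively to the terms of (2.1). ∎

Our spaces need not be complete, so we cannot find a $\mathbb T$-fixed point by integration. The next lemma supplies one.

**Lemma 3.3.** *Let $\Omega$ be a nonempty convex invariant subset of a representation of a torus $\mathbb T$. If there is a compact equivariant acyclic map $\tau:\Omega\to2^\Omega$, then $\Omega^{\mathbb T}\neq\emptyset$.*

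*Proof.* Let $Q\subset\Omega$ be a compact invariant set containing the image of $\tau$, and suppose $Q^{\mathbb T}=\emptyset$. By Theorem 2.3(i), some nonzero $\theta\in R$ vanishes in $\check H^*_{\mathbb T}(Q)$.

Let $J$ be the join of $m$ copies of $\mathbb T$. It is $(m-2)$-connected, so $\theta\ne0$ in $\check H^*_{\mathbb T}(J)$ for large $m$. Fix $x\in\Omega$ and define an equivariant map $j:J\to\Omega$ by $j(\sum t_kg_k)=\sum t_kg_kx$. The compact $\mathbb T$-space
$$\Gamma=\{(e,y)\in J\times Q:y\in\tau(j(e))\}$$
projects onto $J$ with acyclic fibres. Hence $\theta\ne0$ in $\check H^*_{\mathbb T}(\Gamma)$. But $\Gamma$ also maps equivariantly to $Q$, where $\theta$ vanishes. This is a contradiction. ∎

**Theorem 3.1.** *Consider an admissible problem which is invariant under a compact Lie group $G$.*

(i) *It has a solution in the core of $G$ in $Z\times X$.*

(ii) *If a closed subgroup $H\subset G$ is reflective on $Z$ and on $X$, then the problem has a solution fixed by $H$.*

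*Proof.* Put $V=Z\times X$, $\Omega=E\times K$ and $\tau=B\times T$.

We begin with (ii). By Lemma 3.3, a maximal torus of $H$ fixes a point of $\Omega$. Averaging over the finite Weyl group gives a point of $\Omega$ fixed by the normalizer of this torus. Its two components lie in the cores of $H$, which are $Z^H$ and $X^H$. So the convex set $\Omega^H$ is nonempty.

For $p\in\Omega^H$, the sets $B(p)$ and $T(p)$ are $H$-invariant. By Lemma 3.2, the set
$$\tau(p)\cap V^H=B(p)^H\times T(p)^H$$
is acyclic. Since $V^H$ is closed, $p\mapsto\tau(p)\cap V^H$ is a compact acyclic map of $\Omega^H$ into itself. Theorem 2.1(i) gives a fixed point, which is the required solution.

The same argument works when $H$ is reflective on $V$ itself, because Lemma 3.2 then applies directly to $\tau(p)$.

To prove (i), let $H$ be the pointwise stabilizer of $V_*$ in $G$. It contains $\mathbb T$, and its Weyl group $(H\cap N)/\mathbb T$ contains every reflection used in (2.1). So $H$ and $G$ give the same sequence (2.1). It follows that $V^H=V_*$ and that $H$ is reflective on $V$. The preceding paragraph now gives a solution in $V_*$. ∎

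*Remark 1.* Part (ii) uses the product structure of the problem and does not follow from (i). The symmetric group $S_n$, $n\ge2$, is reflective on $\mathbb R^n$, but it contains no reflection of $\mathbb R^n\times\mathbb R^n$.

## 4. Converse Theorems

A *problem over* $(Z,X)$ will mean an invariant admissible problem with state space $Z\times\mathbb R^k$ and decision space $X\times\mathbb R^l$, for some $k,l\ge0$, where $G$ acts trivially on the added coordinates. The core in $X\times\mathbb R^l$ is $X_*\times\mathbb R^l$, so these auxiliary variables do not affect reflectivity.

By the following lemma, it suffices to construct the maps $B$ and $T$.

**Lemma 4.1.** *Let $E$ and $K$ be invariant. Any compact equivariant acyclic maps $B:E\times K\to2^E$ and $T:E\times K\to2^K$ arise from an invariant admissible problem.*

*Proof.* Let $A$ be constantly equal to a compact invariant subset of $K$ containing the image of $T$. Let $Y=\mathbb R$ with trivial action.

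For $(P_1)$, take $F\equiv\{0\}$, and let $C(z,\xi,x)$ be $\{0,1\}$ if $x\in T(z,\xi)$ and $\{1\}$ otherwise. For $(P_2)$, take $C\equiv\{0\}$, and let $F(z,\xi,x)$ be $\{0\}$ if $x\in T(z,\xi)$ and $\{0,1\}$ otherwise.

The graph of $T$ is closed, so in both cases $F$ is lower semicontinuous and $C$ has closed graph. Also $T_i=T$. ∎

*Remark 2.* In finite dimensions the data can be made more regular. All maps constructed below restrict to invariant closed balls $E$ and $K$. Take $A\equiv K$, and let $f$ be the distance to the graph of $T$ in an invariant Euclidean metric. Put $F=\{f\}$, with $C=f+\mathbb R_+$ for $(P_1)$ and $C=f-\mathbb R_+$ for $(P_2)$. The subproblems then consist in minimizing a Lipschitz function on a ball.

Our examples use a variant of the familiar map of the disc with one circular value. Suppose a representation has a complex coordinate $\zeta$ on which the group acts trivially. Let $M$ be a compact invariant subset. Let $\gamma$ be a continuous map from the unit circle to the points of $M$ fixed by the group, such that $\gamma(\lambda)$ has $\zeta$-coordinate $\lambda$. Define a map, depending only on $\zeta$, by
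$$\tau_M(\zeta)=\begin{cases}M,&\zeta=0,\\ \{\gamma(-\zeta/|\zeta|)\},&\zeta\ne0.\end{cases}\tag{4.1}$$
It is compact, usc and equivariant. Its set of fixed points is $M\cap\{\zeta=0\}$.

The next lemma is the main construction. The absence of reflections enters because it makes the set of vectors with free orbits connected.

**Lemma 4.2.** *Let a finite group $W$ act linearly and without reflections on a finite-dimensional space $U$, and let $v\in U$. Let $W$ act trivially on $\mathbb C\times\mathbb R^5$, with coordinates $(\zeta,\eta)$. Then there is a compact $W$-invariant acyclic set $M_0\subset U\times\mathbb C\times\mathbb R^5$ such that*
$$M_0\cap\{\eta=0\}=\{(0,\lambda,0):|\lambda|=1\}\cup\{(twv,1-t,0):w\in W,\ 0\le t\le1\},\tag{4.2}$$
$$M_0\cap\{\zeta=0\}=Wv\times\{(0,0)\}.\tag{4.3}$$

*Proof.* We may assume that the action is faithful. Put $n=|W|$, and call a vector *regular* if its stabilizer is trivial. For $w\neq1$, the subspace $U^w$ has codimension at least two. Hence the regular vectors form a path-connected set $U_{\rm reg}$, and we can choose $u$ outside all the subspaces $U^w+\mathbb Rv$, $w\ne1$. Then
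$$su+tv\in U_{\rm reg}\quad\text{for }s>0,\ t\in\mathbb R.\tag{4.4}$$

*Step 1: an acyclic complex.* Form a graph with a $W$-action from the following pieces:

- two fixed vertices $a,b$ and a pointwise fixed loop $c$ at $a$;
- $n$ edges $we$, $w\in W$, from $a$ to $b$;
- for each point $wv$ of the orbit $Wv$, one edge $wf$ from $a$ to a new vertex $wd$, parametrized by $t\in[0,1]$.

Attach a disc $\Delta$ along the closed path
$$c\,f\,f^{-1}\prod_{w\in W}e\,(we)^{-1}.$$
Let this path pause at each vertex it visits, except at $d$. Then exactly one point $d_0\in\partial\Delta$ is sent to $d$. Moreover, the closed arc $I$ which traverses $ff^{-1}$ and the $2n$ closed arcs which traverse the edges $we$ are pairwise disjoint. Attach the translates $w\Delta$ equivariantly, so that $W$ permutes the $n$ discs freely. Call the resulting connected complex $P$.

The rational $1$-cycles are spanned by $c$ and the differences $we-e$, so they form a space of dimension $n$. With $r=\sum_w r_w$, we have
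$$\partial\Big(\sum_wr_w\,w\Delta\Big)=rc+\sum_w(nr_w-r)\,we.$$
This vanishes only if all $r_w=0$. Thus $\partial$ maps the $2$-chains isomorphically onto the $1$-cycles, and $P$ is acyclic.

*Step 2: invariant coordinates.* Let $L$ be the subgraph formed by $c$ and the edges $wf$. Collapsing $L/W$ to a point in $P/W$ gives a finite $2$-dimensional complex, which embeds in $\mathbb R^5$. So there is a continuous invariant map $\eta:P\to\mathbb R^5$ which vanishes exactly on $L$ and separates the orbits outside $L$.

Let $\zeta$ map $c$ homeomorphically onto the unit circle, with $\zeta(a)=1$. Put $\zeta=1$ on the edges $we$ and $\zeta=1-t$ on the edges $wf$. Since $\partial\Delta\setminus\{d_0\}$ is a retract of $\Delta\setminus\{d_0\}$, the circle-valued map $\zeta/|\zeta|$ extends to $\Delta\setminus\{d_0\}$. The function $|\zeta|$ extends to a nonnegative continuous function on $\Delta$ vanishing only at $d_0$. Their product extends $\zeta$ continuously to $\Delta$. Using the same extension on each disc, we obtain an invariant map $\zeta:P\to\mathbb C$ whose zeros are the vertices $wd$.

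*Step 3: an equivariant coordinate.* Let $\rho\ge0$ be a continuous invariant function on $P$ with zero set $L\cup\{b\}$. On the graph, put
$$\varphi=0\text{ on }c,\qquad\varphi=t\,wv\text{ on }wf,\qquad\varphi=\rho\,wu\text{ on }we.$$

Choose a closed neighborhood $\Delta_0$ of $I$ in $\Delta$ which misses the $2n$ arcs. There is a continuous map $\psi:\Delta\to U_{\rm reg}$ equal to $u$ on $\Delta_0$ and to $wu$ on each arc traversing $we$. Indeed, take a path $[0,1]\to U_{\rm reg}$ through all points of $Wu$, and extend the required parameter values to $\Delta$ by Tietze's theorem. Choose also a continuous function $\sigma$ on $\Delta$ which equals $t$ on $I$, and vanishes on the rest of $\partial\Delta$ and outside $\Delta_0$.

On $\Delta$, put $\varphi=\sigma v+\rho\psi$. This agrees with the boundary values already chosen. At interior points we have $\rho>0$. So the value is regular there, by (4.4) on $\Delta_0$ and because $\sigma=0$ elsewhere. Extend $\varphi$ equivariantly to $P$. Then $\varphi$ takes regular values outside $L\cup\{b\}$.

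*Step 4: the embedding.* The map $(\varphi,\zeta,\eta)$ is injective on $L$ by the explicit formulas, and $\eta$ distinguishes $L$ from its complement. If two points outside $L$ have the same image, they are of the form $p$ and $wp$. Either $p=b$, or $\varphi(p)$ is regular and hence $w=1$. In both cases the points coincide. So $(\varphi,\zeta,\eta)$ is an equivariant embedding, and its image $M_0$ satisfies (4.2) and (4.3). ∎

To pass from $W$ to $G$ we use the principle of Baird [1], in the following form.

**Lemma 4.3.** *Let $V$ be a representation of $G$. If $M_0\subset V^{\mathbb T}$ is compact, $N$-invariant and acyclic, then $GM_0$ is acyclic.*

*Proof.* The compact space $G\times_NM_0$ maps onto $G/N$ with fibres $M_0$. So it is acyclic by Theorems 2.2 and 2.3(ii).

It also maps equivariantly onto $GM_0$, by $[g,m]\mapsto gm$. The fibre over $x\in M_0$ is $\{gN:g^{-1}x\in M_0\}$. If $g^{-1}x\in M_0$, then $\mathbb T$ and $g\mathbb Tg^{-1}$ are maximal tori of $G_x$. They are conjugate in $G_x$, so $g\in G_xN$. Conversely, every $g\in G_xN$ satisfies $g^{-1}x\in M_0$. Hence the fibre is $G_x/(G_x\cap N)$, which is acyclic by Theorem 2.3(ii). Theorem 2.2 completes the proof. ∎

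**Theorem 4.1.** *Let $X$ be a representation of a compact Lie group $G$, and let $\Sigma\subset X$. The following are equivalent.*

(i) *The set $\Sigma\times\{0\}$ is the solution set of an invariant admissible problem with state space $\{0\}$ and decision space $X\times\mathbb R^7$.*

(ii) *The set $\Sigma$ is compact and invariant, and it meets $X_*$.*

*Proof.* The fixed point set of a compact equivariant map with closed graph is compact and invariant. So (i) implies (ii) by Theorem 3.1(i).

Assume (ii), and take $v\in\Sigma\cap X_*$. No element of $W$ is a reflection of $X_*$. For each $w$ acting nontrivially on $X_*$, choose two vectors of $X_*$ with independent images under $w-1$. The $W$-orbits of these vectors and of $v$ span a finite-dimensional subspace $U$, on which $W$ acts without reflections. Let $M_0$ be given by Lemma 4.2, and put
$$\Lambda=\{(ts,1-t,0):s\in\Sigma,\ 0\le t\le1\},\qquad M=GM_0\cup\Lambda.$$

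The set $GM_0$ is acyclic by Lemma 4.3. By (4.2),
$$GM_0\cap\Lambda=\{(tgv,1-t,0):g\in G,\ 0\le t\le1\}.$$
This set and $\Lambda$ are compact and star-shaped, so $M$ is acyclic. By (4.3), $M\cap\{\zeta=0\}=\Sigma\times\{0\}$.

Now use (4.1) with $\gamma(\lambda)=(0,\lambda,0)$, and apply Lemma 4.1 with $K=X\times\mathbb R^7$ and $T=\tau_M$. ∎

**Theorem 4.2.** *Let $Z$ and $X$ be representations of a compact Lie group $G$. Every problem over $(Z,X)$ has a $G$-fixed solution if and only if $G$ is reflective on $Z$ and on $X$. If this condition fails, there is a counterexample with seven auxiliary variables.*

*Proof.* Sufficiency is Theorem 3.1(ii). If $v\in X_*\setminus X^G$, the proof of Theorem 4.1 gives a map $\tau_M$ with fixed point set $Gv\times\{0\}$. This set has no $G$-fixed point. Take $T=\tau_M$ and $B\equiv\{0\}$ in Lemma 4.1. If the condition fails on $Z$, make the same construction in the state space, and take $B=\tau_M$ and $T\equiv\{0\}$. ∎

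We next determine how much symmetry remains when this condition fails. A loss of symmetry in one variable can cause a further loss in the other, so an iteration is needed.

Start with $H_0=G$. If $H_j$ is not reflective on one of $Z$ and $X$, let $H_{j+1}$ be the pointwise stabilizer in $H_j$ of its core in that space. This is a proper closed subgroup. A strictly decreasing sequence of compact Lie groups is finite, so the process ends at a group $G_*=H_n$ which is reflective on both spaces.

**Theorem 4.3.** *Let $Z$ and $X$ be finite-dimensional representations of a compact Lie group $G$. A closed subgroup of $G$ fixes some solution of every problem over $(Z,X)$ if and only if it is conjugate to a subgroup of $G_*$. In particular, $G_*$ is independent of the choices, up to conjugacy.*

*Proof.* Sufficiency follows from Theorem 3.1(ii), because translates of solutions are solutions.

For necessity, we construct compact equivariant acyclic maps $B$ and $T$, defined on the whole space with auxiliary variables, such that the stabilizer of each fixed point of $B\times T$ is conjugate to a subgroup of $H_n$. Lemma 4.1 then applies. We use induction on $n$, for all triples $(G,Z,X)$. For $n=0$, take both maps equal to $\{0\}$.

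Let $n\ge1$. The assertion is symmetric in the two variables, so we may assume that $H=H_1$ is the pointwise stabilizer of $U=X_*$.

Only finitely many closed subgroups $L$ contain $\mathbb T$. Indeed, the Lie algebra of $L$ is the sum of that of $\mathbb T$ and some root planes, and $L=L^0(L\cap N)$, where $L^0$ is the identity component. By avoiding finitely many proper subspaces of $U$, we can therefore choose $v\in U$ with $G_v=H$. Let $M_0\subset U\times\mathbb R^7$ be given by Lemma 4.2. Define $\tau_{M_0}$ and $\tau_{GM_0}$ by (4.1), with $\gamma(\lambda)=(0,\lambda,0)$.

Give $X$ an invariant inner product, and put $d(x)=\operatorname{dist}(x,Gv)$. Choose $\delta>0$ so that the nearest point $\pi(x)\in Gv$ is unique and depends continuously on $x$ when $d(x)<\delta$. Let $\theta(x)\in[0,1]$ be a continuous function of $d(x)$, equal to $1$ for $d(x)\le\delta/2$ and to $0$ for $d(x)\ge\delta$.

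Let $\operatorname{pr}$ be the orthogonal projection of $X$ onto $X'=(X^H)^\perp$. For a closed subgroup of $H$, the core in $X$ is the sum of $X^H$ and the core in $X'$. So the induction hypothesis applies to $(H,Z,X')$ and the sequence $H_1\supset\dots\supset H_n$. It gives $H$-equivariant maps $B'$ and $T'$ on $(Z\times\mathbb R^k)\times(X'\times\mathbb R^l)$. After conjugating by a homothety, we may assume that the image of $T'$ lies in the ball of radius $\delta/2$ about the origin.

The new variables are $z\in Z\times\mathbb R^k$ and $(x,\zeta,\eta,y)\in X\times\mathbb C\times\mathbb R^5\times\mathbb R^l$. If $d(x)\ge\delta$, put
$$B=\{0\},\qquad T=\tau_{GM_0}(\zeta)\times\{0\}.$$
If $d(x)<\delta$, choose $g\in G$ with $\pi(x)=gv$, and put
$$p=(g^{-1}z,\operatorname{pr}(g^{-1}x),y),\qquad B=\theta(x)\,gB'(p),\qquad T=g\big(\tau_{M_0}(\zeta)+\theta(x)T'(p)\big).$$
The two summands in the last formula lie in the independent subspaces $U\times\mathbb R^7$ and $X'\times\mathbb R^l$. Their sum is therefore homeomorphic to their product. Together with Lemma 4.3, this shows that all values are acyclic.

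These formulas do not depend on the choice of $g$, because $H$ fixes $U$ pointwise and $B',T'$ are $H$-equivariant. So they define $G$-equivariant maps with bounded images. The graphs are closed over $\{d<\delta\}$, by compactness of $G$ and continuity of $\pi$. They are also closed at points with $d=\delta$, since $\theta$ tends to zero there and $g\tau_{M_0}(\zeta)\subset\tau_{GM_0}(\zeta)$. Hence $B$ and $T$ are compact acyclic maps.

Consider a fixed point of $B\times T$. Formula (4.1) forces $\zeta=0$. If $d(x)\ge\delta$, then (4.3) gives $x\in Gv$, which is absurd. So $d(x)<\delta$. After translating the fixed point, we may assume that $\pi(x)=v$ and take $g=1$. By (4.3),
$$x=wv+\theta(x)x'$$
for some $w\in W$ and some $x'\in X'$ with $|x'|\le\delta/2$. Thus $d(x)\le\delta/2$, and so $\theta(x)=1$. Since $wv\in U\subset X^H$, we have $\operatorname{pr}x=x'$. It follows that $p$ is a fixed point of $B'\times T'$.

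An element of $G$ which fixes our fixed point also fixes $\pi(x)=v$. So it belongs to $H$, and it fixes $p$. By induction, the stabilizer is conjugate to a subgroup of $H_n$, as required.

Finally, two closed subgroups of a compact Lie group are conjugate if each is conjugate to a subgroup of the other. This proves the last assertion. ∎

*Remark 3.* The auxiliary variables cannot simply be omitted. The group $\{\pm1\}$ is not reflective on $\mathbb R^2$. However, an acyclic compact subset of the plane is acyclic over $\mathbb F_2$, by Alexander duality. If such a set is centrally symmetric, it contains $0$ by Theorem 2.3(iii). So $0$ solves every invariant admissible problem with $X=\mathbb R^2$ and $Z=\{0\}$.

## 5. Special Cases

The classical results [5, 7] assume contractibility. Call an admissible problem *contractible* if all values of $B$ and $T$ are contractible. Theorem 3.1 applies to these problems, but there is now a further, arithmetic, source of symmetry.

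Let $\chi$ denote the Euler characteristic, and put
$$\mu(X)=\gcd\{\chi(Gx):x\in X\setminus X^G\},$$
with $\gcd\emptyset=0$. For a finite group, this is the greatest common divisor of the sizes of the nontrivial orbits.

**Theorem 5.1.** *Let $Z$ and $X$ be finite-dimensional representations of a compact Lie group $G$, with trivial action on $Z$.*

(i) *If $\mu(X)\ne1$, every contractible problem over $(Z,X)$ has a $G$-fixed solution.*

(ii) *If $\mu(X)=1$ and each nontrivial irreducible constituent of $X$ occurs at least twice, then some contractible problem over $(Z,X)$, with seven auxiliary variables, has no $G$-fixed solution.*

*Proof.* We use the fact that $\chi(G/L')$ divides $\chi(G/L)$ for closed subgroups $L\subset L'$. This follows from the multiplicativity of $\chi$ in fibre bundles.

(i) Let $p$ be a prime dividing $\mu(X)$. Let $N_p\subset N$ be the preimage of a Sylow $p$-subgroup $W_p$ of $W$. By Theorem 2.3(ii), $\chi(G/N_p)=|W:W_p|$, which is prime to $p$. If $N_p$ fixes $x$, then $\chi(Gx)$ divides this number, and so $x\in X^G$. Thus $X^{N_p}=X^G$.

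Let $M$ be a compact invariant contractible subset of the space of variables. The set $M^{\mathbb T}$ is the decreasing intersection of the fixed sets of the finite $p$-groups $\{t\in\mathbb T:t^{p^j}=1\}$. It is acyclic over $\mathbb F_p$, by Theorem 2.3(iii) and continuity of Čech cohomology. Applying Theorem 2.3(iii) to $W_p$, we see that $M^G=M^{N_p}$ is acyclic over $\mathbb F_p$.

Let $Q\subset E\times K$ be a compact convex invariant set containing the image of $B\times T$. The set $Q^G$ is nonempty, by averaging. Theorem 2.1(ii), applied to $q\mapsto(B(q)\times T(q))^G$ on $Q^G$, gives the required solution.

(ii) Let $V$ be the sum of one copy of each nontrivial irreducible constituent of $X$. Then $V^G=0$, and $V\oplus V$ embeds in $X$. A nonfixed vector of $X$ has a nonzero component in a nontrivial irreducible summand, and the stabilizer of this component contains that of the vector. Hence $\mu(V)=1$. Allowing repetitions, choose nonzero $v_1,\dots,v_r\in V$ and signs $\varepsilon_j$ with
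$$\sum_j\varepsilon_j\chi(Gv_j)=1.$$

Let $\mathbb S=(V\times\mathbb R)\cup\{\infty\}$. Choose $\delta>0$ so that the orbits $Gv_j\times\{j\}$ have disjoint closed tubular $\delta$-neighborhoods which miss $\{0\}\times\mathbb R$. Let $\pi_j$ be the projections of these tubes onto the orbits, and let $\rho_j$ multiply the last coordinate by $\varepsilon_j$. Following the transfer construction of [2], define $f:\mathbb S\to\mathbb S$ by
$$f(s)=\rho_j\,\frac{s-\pi_j(s)}{\delta-|s-\pi_j(s)|}$$
in the $j$th open tube, and by $f(s)=\infty$ elsewhere.

This map is continuous and equivariant, and it sends the circle $\mathbb S^G$ to $\infty$. The field $s-\pi_j(s)$ points outward on the boundary of its tube. By the Poincaré–Hopf theorem, its degree on the tube is $\chi(Gv_j)$. Hence $\deg f=1$, and the mapping cone of $f$ is contractible.

Identify $\mathbb S$ equivariantly with the unit sphere of $V\times\mathbb R^2$. The mapping cone is then the invariant set
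$$P=\{(t(1-t)s,\ tf(s),\ t):s\in\mathbb S,\ 0\le t\le1\}\subset X\times\mathbb R^5.$$
Its fixed set consists of the circle $c=\{0\}\times\mathbb S^G\times\{1\}$ and a $2$-sphere meeting $c$ in one point. So there is a continuous map from $P^G$ to the unit circle which is a homeomorphism on $c$. Extend it to a map $P\to\mathbb C$ by Tietze's theorem, and average over $G$.

Let $M\subset X\times\mathbb R^5\times\mathbb C$ be the graph of the resulting invariant map. It is contractible, and the circle $c$ provides a map $\gamma$ for (4.1). No $G$-fixed point of $M$ has $\zeta=0$. Lemma 4.1, with $T=\tau_M$ and $B\equiv\{0\}$, completes the proof. ∎

**Corollary 5.1.** *Let $n\ge2$, let $S_n$ permute the factors of $X=(\mathbb R^d)^n$, and let $Z=\{0\}$.*

(i) *If $d=1$, every problem over $(Z,X)$ has an $S_n$-fixed solution.*

(ii) *If $d\ge2$, there is a problem over $(Z,X)$ all of whose solutions have trivial stabilizer.*

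(iii) *If $d\ge2$, every contractible problem over $(Z,X)$ has an $S_n$-fixed solution if and only if $n$ is a prime power.*

*Proof.* For $d=1$ the transpositions are reflections, so (i) follows from Theorem 3.1.

For $d\ge2$ there are no reflections, so $X_*=X$. Theorem 4.1, applied to a free orbit, gives (ii).

The sizes of the nontrivial orbits are multinomial coefficients. They include all the numbers $\binom nk$ with $0<k<n$, and each is divisible by one of these numbers. So $\mu(X)=p$ if $n$ is a power of a prime $p$, and $\mu(X)=1$ otherwise. The only nontrivial irreducible constituent of $X$ occurs $d$ times. Thus Theorem 5.1 gives (iii). ∎

We now turn to the generalized quasivariational inequality of [5]: find $x_0\in A(x_0)$ and $z_0\in\Phi(x_0)$ such that
$$\langle z_0,x-x_0\rangle\ge0\quad\text{for every }x\in A(x_0).\tag{5.1}$$

**Corollary 5.2.** *Let $G$ be a closed subgroup of $O(n)$, acting on the first factor of $\mathbb R^n\times\mathbb R^k$, where $k\ge7$. Consider the problems (5.1) in which $K\subset\mathbb R^{n+k}$ is nonempty, compact, convex and invariant, $A:K\to2^K$ is continuous with nonempty closed convex values, $\Phi:K\to2^{\mathbb R^{n+k}}$ is acyclic, and both maps are equivariant. All these problems have a solution with $G$-fixed $x_0$ if and only if $G$ is reflective on $\mathbb R^n$. In that case $z_0$ can also be chosen $G$-fixed.*

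*Proof.* For sufficiency, apply Theorem 3.1(ii) to $(P_1)$ with $E=\mathbb R^{n+k}$, $B(z,\xi)=\Phi(\xi)$, $F(z,\xi,x)=\{\langle z,x\rangle\}$ and $C=F+\mathbb R_+$. The sets $T_1(z,\xi)$ are nonempty and convex.

For necessity, take the map $\tau_M$ from the proof of Theorem 4.2, padded with zero coordinates if $k>7$. Let $K$ be an invariant closed ball containing its image. Put $A\equiv K$ and $\Phi(x)=x-\tau_M(x)$. If $z_0=x_0-t$ with $t\in\tau_M(x_0)$, then the choice $x=t$ in (5.1) gives $x_0=t$. So $x_0$ is a fixed point of $\tau_M$, and hence is not fixed by $G$. ∎

The next corollary contains Nash's theorem on symmetric equilibria [10] and extends it to acyclic best replies.

**Corollary 5.3.** *Consider a generalized game with finitely many players, nonempty compact convex strategy sets $K_j$ in locally convex Hausdorff spaces $X_j$, and acyclic best reply maps $\tau_j:K=\prod_lK_l\to2^{K_j}$. Let a compact Lie group $G$ act continuously on the set of players, and continuously and linearly on $\prod_jX_j$, permuting the factors accordingly. Suppose that $K$ is invariant and that $\tau=\prod_j\tau_j$ is equivariant. Assume that, for each player $j$, either $\tau_j$ has convex values or the stabilizer $G_j$ of this player is reflective on $X_j$. Then the game has a $G$-fixed equilibrium.*

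*Proof.* The compact convex set $K^G$ is nonempty, by averaging. For $x\in K^G$, the set $\tau(x)^G$ is homeomorphic to the product of the sets $\tau_j(x)^{G_j}$, with one $j$ taken from each orbit of players. Each factor is acyclic, by averaging in the convex case and by Lemma 3.2 otherwise. Now apply Theorem 2.1(i) to $x\mapsto\tau(x)^G$. ∎

*Remark 4.* We have not classified contractible problems for every representation. If $\mu(X)=1$, $G$ is not reflective on $X$, and some nontrivial constituent occurs only once, then Theorems 3.1 and 5.1 do not in general decide the question. Theorem 4.2 has no such restriction.

We end with some computations of the core and a small explicit counterexample.

*Example 5.1.* (a) Let $U(n)$ act on the Hermitian matrices by conjugation. Then $V_0$ consists of the real diagonal matrices, and $W$ permutes their entries. So $V_1$ consists of the scalar matrices, and the action is reflective.

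(b) Let $O(n)$, $n\ge2$, act on the real symmetric matrices. For $n=2m$, the space $V_0$ consists of the matrices $\operatorname{diag}(a_1,a_1,\dots,a_m,a_m)$, and $W$ permutes the $a_j$. So the action is reflective. For odd $n$, the core consists of the matrices $\operatorname{diag}(a,\dots,a,b)$, and the action is not reflective. In the odd case, with $Z=\{0\}$, we have $G_*=O(n-1)\times O(1)$.

(c) Let $G\subset O(3)$ be generated by the sign changes of $x_1$ and $x_2$, together with $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$. Then $V_1$ is the $x_3$-axis and $V_2=0$. So $G$ is reflective, although it is not generated by reflections.

(d) Let $S_3$ permute the coordinates of $X=\mathbb R^3$, and let it act on $Z=\mathbb R^2$ by multiplication by the sign. It is reflective on $X$ but not on $Z$, and $H_1$ is the alternating group. This group has no reflections on $X$, so $G_*$ is trivial. Thus the coupling with the state can destroy even the symmetries which act trivially on the state.

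*Example 5.2.* Let $G=\{\pm1\}$ act on $\mathbb C^2$ by $(x,\zeta)\mapsto(\pm x,\zeta)$. The invariant set
$$M=\{(r(1-r)e^{it},\ re^{2it}):0\le r\le1,\ t\in\mathbb R\}$$
is a real projective plane, and hence is acyclic. Put
$$T(x,\zeta)=\begin{cases}\{(0,1)\},&|\zeta|<1/2,\\ M,&|\zeta|=1/2,\\ \{(0,0)\},&|\zeta|>1/2.\end{cases}$$
By Lemma 4.1, with $Z=\{0\}$, this map comes from an invariant problem satisfying every hypothesis of [16, Theorem 3.1]. Its solutions are the points $(\tfrac14e^{it},\tfrac12e^{2it})$, and none of them is symmetric.
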